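# How Close Can a Fit Come to the Oracle? Sharp Limits of Global Refinement for Change Points in Sparse Gaussian Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fit-first methods estimate segment parameters and then place all change points by minimizing a total loss. Their benchmark is the oracle that minimizes the same loss with the true parameters. We determine how closely any estimator can follow this oracle in the mean model with independent standard Gaussian noise, $k$ changes, $s$-sparse means ($s\ge2$), spacing $\Delta$, and bounded jumps of size at least $\kappa$. We assume that $\log(np)\lesssim\log(p/s)$ and that $\Upsilon_n=\Delta\kappa^2/\{s\log(np)\}$ diverges. Matching all oracle locations up to $o_p(\kappa^{-2})$ is possible if and only if $\Upsilon_n\gg k^2$. Matching them exactly is possible if and only if $\Upsilon_n\gg k^2\log^2(e+\kappa^{-2})$. When $k,s\to\infty$ and $\kappa\to0$, the minimax probability of an exact match is

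$$\exp\Big\{-\frac{2k}{\pi}\sqrt{\frac{s\log(p/s)}{\Delta\kappa^2}}\,\log\frac1{\kappa^2}\Big\}+o(1),$$

and a trimmed global refinement attains it. For bounded $k$ and a preliminary estimator with the usual rate, the lasso refinement of Yang, Zhang, Liu and Liu equals the oracle with probability tending to one once $\Upsilon_n\gg\log^2n$. In this model, their condition $\Upsilon_n\gg s\log^2(np)$ can thus lose its factor $s$. For polynomially small jumps, no estimator achieves an exact match without the squared logarithm.

**Keywords:** Data segmentation, fluctuation theory, global refinement, minimax lower bound, strong oracle property

# 1 Introduction

Inference on change points usually proceeds by comparison with a simpler problem in which the segment parameters are known. The closer an estimator is to the solution of that problem, the more of its properties carry over. If the two coincide with probability tending to one, every probability statement about all the locations carries over at once.

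We study this comparison in the mean model. Let $[x]=\{1,\dots,x\}$. We observe

$$X_i=\theta_j^*+\varepsilon_i\in\mathbb R^p,\qquad t_{j-1}^*<i\le t_j^*,\quad j\in[k+1],\tag{1}$$

where $t_0^*=0$, $t_{k+1}^*=n$, and the $\varepsilon_i$ are independent $N(0,I_p)$. For a parameter list $\Theta=(\theta_1,\dots,\theta_{k+1})$, the *global refinement* is

$$\mathcal R(\Theta)=\underset{0=t_0<t_1<\dots<t_k<t_{k+1}=n}{\arg\min}\ \sum_{j=1}^{k+1}\ \sum_{i=t_{j-1}+1}^{t_j}\|X_i-\theta_j\|^2.\tag{2}$$

The *oracle* is $\mathcal T^o=\mathcal R(\Theta^*)$.

Yang, Zhang, Liu and Liu (hereafter Yang et al.) use (2) with lasso fits as the last step of their algorithm `DPFree`. They motivate this step by its asymptotic equivalence to the oracle. They obtain the rate $O_p(\kappa^{-2})$ and limiting distributions under their Assumption 3, which requires

$$\Upsilon_n:=\frac{\Delta\kappa^2}{s\log(np)}\gg s\log^2(np).\tag{3}$$

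Here $\Delta$ is the minimal spacing, $\kappa$ the minimal jump and $s$ the sparsity.

In fixed dimension, it is classical that estimating the parameters leaves the limit law of a change point estimator unchanged (Hinkley 1970, Bhattacharya 1987, Fotopoulos et al. 2010). High-dimensional versions are due to Kaul et al. (2021), Kaul & Michailidis (2025) and Xu et al. (2024), under sufficient conditions that are again quadratic in $s$.

The lower bounds we know of concern detection or the distance to the *true* locations (Wang & Samworth 2018, Verzelen et al. 2023, Pilliat et al. 2023). The closest is that of Reale et al. (2027), who find the sharp error exponent for dating a single sparse change with a diverging jump. In their regime the oracle equals the truth with high probability. With bounded jumps the oracle itself fluctuates on the scale $\kappa^{-2}$, and these bounds do not determine whether its fluctuations can be reproduced.

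## 1.1 Our contribution

We consider three questions about model (1).

**(Q1)** How much signal does any estimator need in order to match the oracle, exactly or up to $o_p(\kappa^{-2})$?

**(Q2)** What is the best probability of a match, and does global refinement attain it?

**(Q3)** Which factors in (3) can be removed?

Under Assumption 1 below, Theorems 1 and 2 answer (Q1). The two thresholds for $\Upsilon_n$ are $k^2\log^2(e+\kappa^{-2})$ and $k^2$. The same theorems answer (Q2), including the constant, when $k,s\to\infty$ and $\kappa\to0$. The lower bound covers every estimator, even one that is told the true change points.

Theorem 3 addresses (Q3) for bounded $k$. It weakens (3) to $\Upsilon_n\gg\log^2n$ for the unmodified refinement step, and strengthens the conclusion to equality with the oracle.

These results share one mechanism. The direction of a jump can be learned only up to an angle $\alpha\asymp\Upsilon_n^{-1/2}$. Turning the direction by $\alpha$ moves the optimal location by $m$ steps with probability about $\alpha/(\pi m)$, for $m$ up to $\kappa^{-2}$. The logarithm comes from summing over $m$, and the factor $k$ from summing over the changes.

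## 1.2 Organization and notations

Section 2 relates global refinement to pairs of random walks and gives the trimmed algorithm. Section 3 states the results and Section 4 concludes. All proofs are in the supplementary sections that follow.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. For an interval $I$, let $\bar X_I$ be the sample mean and $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$. Put $n_j=t_j^*-t_{j-1}^*$, $\delta_j^*=\theta_{j+1}^*-\theta_j^*$ and $\kappa_j=\|\delta_j^*\|$. Limits are taken as $n\to\infty$, and $a_n\gg b_n$ means $a_n/b_n\to\infty$. Positive constants $c,C$ may change from line to line.

# 2 Global refinement and its oracle

## 2.1 A pair of random walks

Let $\delta_j=\theta_{j+1}-\theta_j$ and

$$Q_j(t;\Theta)=-\sum_{i\le t}\Big\langle\delta_j,\;X_i-\frac{\theta_j+\theta_{j+1}}2\Big\rangle.\tag{4}$$

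The objective in (2) equals $\sum_i\|X_i-\theta_{k+1}\|^2-2\sum_{j=1}^kQ_j(t_j;\Theta)$. For an integer $w\le\Delta/2$, the $j$th *window maximizer* is the maximizer of $Q_j$ over $|t-t_j^*|<w$. Given $\Theta$, it depends only on the *window observations*, those with $t_j^*-w<i\le t_j^*+w$.

Let $G$ be a two-sided random walk on $\mathbb Z$ with $G(0)=0$ and $N(0,1)$ steps. A *tent walk* with slopes $\mu_\pm>0$ is given by $V(t)=G(t)-\mu_+t$ for $t\ge0$ and $V(t)=G(t)-\mu_-|t|$ for $t\le0$.

**Definition 1.** *Let $0\le\gamma\le1/2$. Two tent walks $V,V'$ form an $(\alpha,\mu,\gamma)$-pair if all four slopes lie in $[(1-\gamma)\mu,(1+\gamma)\mu]$ and $G'=G\cos\alpha+H\sin\alpha$, where $H$ is an independent copy of $G$. Their maximizers are denoted by $\tau,\tau'$.*

Suppose that $\Theta$ is independent of the window observations, and condition on it. Suppose also that

$$E_j:=\|\theta_j-\theta_j^*\|+\|\theta_{j+1}-\theta_{j+1}^*\|\le\kappa/6.$$

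Center $Q_j(\cdot;\Theta^*)/\kappa_j$ and $Q_j(\cdot;\Theta)/\|\delta_j\|$ at $t_j^*$. By (4), the first has slopes $\kappa_j/2$, and the second has slopes within $3E_j/2$ of that value. Inside the window they therefore form an

$$(\alpha_j,\ \kappa_j/2,\ 3E_j/\kappa)\text{-pair},\qquad \alpha_j\le\arcsin\big(\|\delta_j-\delta_j^*\|/\kappa\big).\tag{5}$$

These pairs are independent across $j$.

## 2.2 Trimmed global refinement

Algorithm 1 keeps step (2) and changes its input in two ways. First, it leaves a vanishing fraction of each segment out of the fit, which provides the independence needed for (5). Second, it thresholds adjacent segments jointly, in the spirit of Cai & Silverman (2001), which gives the optimal constant. Set

$$\rho=(k^2/\Upsilon_n)^{1/3},\quad g=\lceil\rho\Delta\rceil,\quad w=\lceil\rho^2\Delta/k\rceil,\quad z^2=2\log(p/s)+2\log\log(p/s).$$

**Algorithm 1** (Trimmed global refinement)

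**Input:** The data and $(k,s,\Delta,\kappa)$.

1. Flag each $t\in[w,n-w]$ with $\|\bar X_{(t,t+w]}-\bar X_{(t-w,t]}\|_\infty>2\sqrt{6\log(np)/w}$. Link flagged points at distance at most $2w$, and pick one point from each cluster.
2. Cut $\mathbb Z$ into cells of length $g$ with a uniformly random offset. Remove from $[n]$ the cells containing the picked points, leaving intervals $I_1,\dots,I_{k+1}$. If their number is not $k+1$, return an arbitrary answer.
3. Let $Z_j=\sqrt{|I_j|}\,\bar X_{I_j}$ and $Z_0=Z_{k+2}=0$. For each coordinate $l$, set
$$\hat\theta_{jl}=(\bar X_{I_j})_l\;\mathbb I\big\{Z_{jl}^2+\max(Z_{j-1,l}^2,Z_{j+1,l}^2)>z^2\big\}.$$
4. Return $\mathcal R(\widehat\Theta)$, computed on all the data by dynamic programming.

# 3 Theoretical results

Fix a constant $C_\kappa$ and integers $k,\Delta\ge1$ with $(k+1)\Delta\le n$. Let $\mathcal P_n$ be the class of models (1) with exactly $k$ changes and

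$$n_j\ge\Delta,\qquad\|\theta_j^*\|_0\le s,\qquad\kappa\le\kappa_j\le C_\kappa.$$

All of $p,k,s,\Delta,\kappa$ may depend on $n$. For an integer tolerance $h=h_n\ge0$, define

$$\mathfrak p_n(h)=\sup_{\widehat{\mathcal T}}\ \inf_{\mathbb P\in\mathcal P_n}\mathbb P\big(\|\widehat{\mathcal T}-\mathcal T^o\|_\infty\le h\big).$$

The supremum is over all estimators, which may be randomized and may use the parameters of the class.

**Assumption 1.** ***a.*** *$s\ge2$ and $\log(np)=O(\log(p/s))$.* ***b.*** *$\Upsilon_n\to\infty$.* ***c.*** *$\kappa^2h\to0$.*

Part **a** describes a sparse high-dimensional regime. Part **b** is Assumption 3**a** of Yang et al. Part **c** makes the tolerance negligible on the scale of the oracle's own error, and it includes $h=0$. The results are expressed through

$$\alpha_n^\star=2\sqrt{\frac{s\log(p/s)}{\Delta\kappa^2}},\qquad L_n=\log\Big(e+\frac1{\kappa^2(h+1)}\Big),\qquad\Lambda_n=\frac{k\,\alpha_n^\star L_n}{\pi}.$$

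Under Assumption 1 we have $\alpha_n^\star\asymp\Upsilon_n^{-1/2}$.

## 3.1 Results for arbitrary estimators

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) There is $c>0$, depending only on $C_\kappa$, such that $\mathfrak p_n(h)\le e^{-c\Lambda_n}+o(1)$.*

*(ii) If $k,s\to\infty$ and $\kappa\to0$, then $\mathfrak p_n(h)\le e^{-\Lambda_n}+o(1)$.*

*Both bounds remain true if the estimator is given $t_1^*,\dots,t_k^*$.*

**Theorem 2.** *Suppose Assumption 1 holds and $\Upsilon_n\gg k^2$. Uniformly over $\mathcal P_n$, the output of Algorithm 1 is within $h$ of $\mathcal T^o$ in every coordinate with probability at least $1-\Lambda_n-o(1)$. If $k\to\infty$, this probability is at least $e^{-\Lambda_n}-o(1)$.*

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) $\mathfrak p_n(h)\to1$ if and only if $\Upsilon_n\gg k^2L_n^2$. If $\Upsilon_n\ll k^2L_n^2$, then $\mathfrak p_n(h)\to0$.*

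*(ii) If $k,s\to\infty$ and $\kappa\to0$, then $\mathfrak p_n(h)=e^{-\Lambda_n}+o(1)$.*

*(iii) Some estimator satisfies $\kappa^2\|\widehat{\mathcal T}-\mathcal T^o\|_\infty\to0$ in probability, uniformly over $\mathcal P_n$, if and only if $\Upsilon_n\gg k^2$.*

Part (i) is immediate from the theorems. In part (ii) we have $L_n\to\infty$, so Theorem 2 applies along every subsequence on which $\Lambda_n$ is bounded. The property in part (iii) holds exactly when $\mathfrak p_n(h)\to1$ for some $h$ with $\kappa^2h\to0$. Necessity then follows from $L_n\ge1$, and sufficiency from the choice $h=\lfloor k\alpha_n^\star/\kappa^2\rfloor$.

**Remark 1.** Condition (3) does not give simultaneous equivalence when $k$ grows, even slowly. Take $s=2$, $p=n^2$, $k=\lceil\log^2n\rceil$, $\Delta=\lfloor n/(k+1)\rfloor$, and choose $\kappa$ so that $\Upsilon_n=\log^3n$. Then (3) holds, but $\mathfrak p_n(h)\to0$ for every $h=o(\kappa^{-2})$. This concerns agreement on the same data set. It does not contradict the convergence in distribution of individual estimators.

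## 3.2 Results for the original refinement step

The refinement step of `DPFree` fits the lasso on the untrimmed preliminary segments $(\hat t_{j-1},\hat t_j]$. In model (1) this amounts to soft thresholding the segment mean at level $C'\sqrt{\log(np)/(\hat t_j-\hat t_{j-1})}$. Let $\widehat{\mathcal T}^r$ be the result of applying (2) to these fits. Yang et al. analyze this step on the event

$$\mathcal E_1=\big\{\hat k=k,\ \max_j\kappa_j^2|\hat t_j-t_j^*|\le C_\epsilon s\log(np)\big\}.$$

**Theorem 3.** *Consider a sequence of models in $\mathcal P_n$ with $k$ bounded. Fix $C'\ge\sqrt6$ and $C_\epsilon>0$, and suppose $\mathbb P(\mathcal E_1)\to1$. If $\Upsilon_n\gg\log^2n$, then $\mathbb P(\widehat{\mathcal T}^r=\mathcal T^o)\to1$.*

No sample splitting is involved. If Assumption 1 holds with $h=0$ and $\kappa\le n^{-c}$, then $L_n\asymp\log n$. Corollary 1(i) then shows that no estimator reaches this conclusion over $\mathcal P_n$ under a weaker signal condition.

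## 3.3 Sensitivity of the maximizer

The three theorems rest on two bounds for pairs of tent walks. Throughout, $0<\mu\le C_\kappa$ and $\ell=\ell(\mu,h)=\log\big(e+1/\{\mu^2(h+1)\}\big)$.

**Proposition 1.** *For every $(\alpha,\mu,\gamma)$-pair and every integer $h\ge0$,*

$$\mathbb P(|\tau-\tau'|>h)\le\frac{\alpha\ell}{\pi}+C(\alpha+\gamma).$$

**Proposition 2.** *Consider a sequence of pairs with $0<\alpha\to0$, $\gamma=O(\alpha^2)$, $\mu^2h\to0$ and $\alpha\ell=O(1)$. Eventually $\mathbb P(|\tau-\tau'|\le h)\le e^{-c\alpha\ell}$, where $c$ depends only on $C_\kappa$. If $\ell\to\infty$, then*

$$\mathbb P(|\tau-\tau'|\le h)\le\exp\{-(1-o(1))\alpha\ell/\pi\}.$$

A common maximizer forces a planar walk to stay in a cone of opening $\pi-\alpha$. For fixed angles, see Denisov & Wachtel (2015) on such probabilities, and Cator (2012), who shows that correlated Brownian motions share no local maximum. Here the angle and the drift may vanish together, so we argue directly. Proposition 1 counts changes of the maximizer by cyclic permutation, as Baxter (1961) counted the edges of a convex hull. Proposition 2 combines the ladder decomposition of Tanaka (1989) with the identity of Spitzer (1956).

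# 4 Conclusions

In the sparse Gaussian mean model, the signal needed to reproduce the oracle grows quadratically in the number of changes. Exact reproduction costs a further factor $\log^2(e+\kappa^{-2})$. Global refinement with suitable fits attains both thresholds, and it attains the best success probability when $k,s\to\infty$ and $\kappa\to0$.

The lower bound applies to any framework containing $\mathcal P_n$. Our upper bounds do not cover regression or dependent noise, and Algorithm 1 uses the parameters of the class. We have not identified the limiting probability at the threshold when $k$ or $s$ is bounded, or when $\kappa$ does not vanish.

# Supplementary material

## A Proofs of Propositions 1 and 2

### A.1 Auxiliary results

Let $V$ be a tent walk with slopes in $[\mu/2,3\mu/2]$. For $w>0$, $y\ge0$ and $t\in\mathbb Z$,

$$\mathbb P\Big(\sup_{|i|\ge w}\{V(i)+\mu|i|/4\}\ge0\Big)\le2e^{-\mu^2w/32},\tag{6}$$

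$$\mathbb P\big(V(i)\le V(t)+y\text{ for all }i>t\big)\le C\mu(1+y).\tag{7}$$

The bound (7) also holds with $i<t$ in place of $i>t$.

To prove these, let $S$ have $N(-b,1)$ steps. For (6), take $b=\mu/4$ and apply the maximal inequality to the supermartingale $e^{bS_i}$, whose mean is $e^{-b^2i/2}$. For (7), compare with $b=3\mu/2$. The martingale $e^{2bS_i}$ tends to zero, and the overshoot of $S$ over $y$ is stochastically at most $|Z|$, where $Z\sim N(0,1)$. Optional stopping gives

$$\mathbb P(\sup S>y)\ge e^{-2by}/\mathbb Ee^{2b|Z|}\ge1-C\mu(1+y).$$

**Lemma A.1** (Near ties). *For $K\ge1$, $x>0$ and an integer $1\le M\le K/\mu^2$,*

$$\mathbb P\big(|\tau|\le K/\mu^2,\ V(\tau)-V(t)\le x\sqrt M\text{ for some }t\text{ with }M\le|t-\tau|<2M\big)\le C_Kx.$$

*Consequently, if $x\,\ell(\mu,0)\to0$, then with probability tending to one*

$$V(\tau)-V(t)>x\big(\sqrt{|t-\tau|}+\mu|t-\tau|\big)\quad\text{for all }t\ne\tau.\tag{8}$$

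*Proof.* We may assume $x\le1$. Cut $\mathbb Z$ into blocks of $\lceil M/4\rceil$ integers. The points $\tau$ and $t$ lie, in some order, in blocks $I<I'$ at distance between $M/2$ and $2M$. At most $CK/(\mu^2M)$ pairs of blocks are possible.

Fix a pair, and let $O,O'$ be the oscillations of $V$ on $I,I'$. The event requires that

- $|\max_IV-\max_{I'}V|\le x\sqrt M$;
- $V\le V(\min I)+O+\sqrt M$ to the left of $I$;
- $V\le V(\max I')+O'+\sqrt M$ to the right of $I'$.

Given the steps inside the two blocks, these requirements are independent. The first has probability at most $Cx$, because the increment between the blocks has variance at least $M/2$. The others are bounded by (7). Since $O,O'$ are independent with means at most $C(\sqrt M+\mu M)\le C_K\sqrt M$, the pair contributes at most $C_Kx\mu^2M$. Summing over pairs proves the first claim.

For (8), exclude the event in (6) with $w=K/\mu^2$. Then $|\tau|<K/\mu^2$, and for $m=|t-\tau|\ge2K/\mu^2$ the gap exceeds $\mu m/8\ge(\sqrt m+\mu m)/16$. Smaller distances occupy at most $C_K\ell(\mu,0)$ dyadic ranges. By the first claim, (8) fails on each range with probability at most $C_Kx$. Take the limit along the sequence and then let $K\to\infty$. ∎

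**Lemma A.2.** *Let $(S_m,S_m')$ be a planar random walk from the origin with i.i.d. steps and $S_m\to\infty$ almost surely. For $y\ge0$,*

$$\mathbb P\big(\inf_mS_m'\ge-y\ \big|\ S_m>0\text{ for all }m\ge1\big)\le\exp\Big\{-\sum_{m\ge1}\frac1m\mathbb P(S_m>0,\,S_m'<-y)\Big\}.$$

*Proof.* Call $t$ a future minimum if $S_u>S_t$ for all $u>t$. Under the conditioning, list the future minima as $0=\zeta_0<\zeta_1<\cdots$. The event that $0$ is a future minimum and $\zeta_1=m$ is the intersection of two independent events:

$$\{S_m>0,\ S_u\ge S_m\text{ for }0<u<m\}\quad\text{and}\quad\{m\text{ is a future minimum}\}.$$

Reversing the first $m$ steps preserves $S_m'$. It turns the first event into $\{\sigma_1=m\}$, where $\sigma_1<\sigma_2<\cdots$ are the strict ascending ladder epochs of $S$. By iteration, the conditional law of $(S'_{\zeta_r})_r$ is the law of the random walk $Y_r=S'_{\sigma_r}$.

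By Spitzer (1956), either $\inf_rY_r=-\infty$ almost surely, or $\inf_rY_r$ is compound Poisson with Lévy measure $\sum_rr^{-1}\mathbb P(Y_r\in dx)$ on $(-\infty,0)$. In both cases

$$\mathbb P(\inf_rY_r\ge-y)\le\exp\Big\{-\sum_rr^{-1}\mathbb P(Y_r<-y)\Big\}.$$

We now use the cyclic lemma of Feller (1971, Section XII.6). If $S_m>0$, then $m$ is a ladder epoch for some number $r\ge1$ of the $m$ cyclic shifts of the steps, and in each of these shifts it is the $r$th ladder epoch. Shifts preserve $S_m'$, so

$$\sum_rr^{-1}\mathbb P(\sigma_r=m,\,S_m'<-y)=m^{-1}\mathbb P(S_m>0,\,S_m'<-y).$$

Summing over $m$ completes the proof. ∎

### A.2 Proof of Proposition 1

For $u\in[0,1]$, let $V_u$ have noise $G\cos(u\alpha)+H\sin(u\alpha)$ and slopes interpolated linearly between those of $V$ and $V'$. By the strong law, all maximizers of all $V_u$ lie in a finite random set. The differences $V_u(t')-V_u(t)$ are analytic in $u$ and almost surely not identically zero. The maximizer $\tau_u$ therefore changes finitely often.

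Let $N_{t,m}$ count the $u$ with $V_u(t)=V_u(t+m)=\max V_u$. The triangle inequality gives

$$\mathbb P(|\tau-\tau'|>h)\le\sum_{m\ge1}\min\Big(1,\frac m{h+1}\Big)\sum_t\mathbb EN_{t,m}.\tag{9}$$

Put $\xi_u=V_u(t+m)-V_u(t)$ and let $f_u$ be its density. The weighted Rice formula (Azaïs & Wschebor 2009, Theorem 6.4) states that

$$\mathbb E\sum_{u:\,\xi_u=0}\psi(V_u)=\int_0^1\mathbb E\big[|\dot\xi_u|\,\psi(V_u)\mid\xi_u=0\big]f_u(0)\,du$$

for bounded continuous $\psi$ depending on finitely many coordinates. By decreasing limits it extends to the indicator that $t$ is a maximizer. The derivative $\dot\xi_u$ is independent of $V_u$, and

$$\mathbb E|\dot\xi_u|\le\alpha\sqrt{2m/\pi}+2\gamma\mu m.$$

Given $\xi_u=0$, the requirement that $t$ be a maximizer splits into independent requirements inside and outside $[t,t+m]$.

*Inside.* Let $x_i=V_u(t+i)-V_u(t)$, and let $b_1\ge\dots\ge b_m$ be the means of the steps. Consider paths with all $x_i\le0$ and $x_m=0$. Summation by parts shows that their density relative to a driftless walk is

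$$\exp\Big\{\sum_{i<m}(b_i-b_{i+1})x_i-\frac12\sum_ib_i^2\Big\}\le e^{-m\mu^2/8}.$$

A driftless bridge stays nonpositive with probability $1/m$, since almost surely exactly one of its cyclic shifts does. Hence $f_u(0)$ times the conditional probability of the inside requirement is at most $e^{-m\mu^2/8}/(m\sqrt{2\pi m})$.

*Outside.* Let $P_t^-$ and $P_t^+$ be the probabilities that $V_u\le V_u(t)$ to the left and to the right of $t$. Then $P_t^-P_t^+=\mathbb P(\tau_u=t)$. Moreover, $P_t^-$ is constant for $t\le0$ and $P_t^+$ is constant for $t\ge0$. Splitting the sum into $t\ge0$, $t+m\le0$ and the remaining $m-1$ terms, and using (7), we get

$$\sum_tP_t^-P_{t+m}^+=1+mP_0^-P_0^+\le1+Cm\mu^2.$$

Combining the three factors,

$$\sum_t\mathbb EN_{t,m}\le(1+Cm\mu^2)\,e^{-m\mu^2/8}\Big(\frac{\alpha}{\pi m}+\frac{C\gamma\mu}{\sqrt m}\Big).$$

Insert this in (9). We have $\sum_m\min\{1/m,1/(h+1)\}e^{-m\mu^2/8}\le\ell+C$, and the remaining terms sum to at most $C(\alpha+\gamma)$. ∎

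### A.3 Proof of Proposition 2

By Proposition 1 with angle zero, a relative change of $O(\alpha^2)$ in the slopes moves a maximizer with probability $O(\alpha^2)=o(\alpha\ell)$. We may therefore assume that both slopes of $V$ equal $\mu$ and that $\tau'$ maximizes $V+aH$, where $a=\tan\alpha$. Define the gain

$$D=\max(V+aH)-(V+aH)(\tau).$$

**Step 1: the gain.** Let $S$ have $N(\mu,1)$ steps, let $B$ be an independent standard Gaussian walk, and set

$$\nu=\sum_{m\ge1}m^{-1}\mathbb P\big(S_m>0,\ S_m+aB_m<-a\sqrt h\big).$$

We claim that

$$\mathbb P(D\le a\sqrt h\mid\tau=t)\le e^{-2\nu}\quad\text{for every }t.\tag{10}$$

By symmetry take $t\ge0$. Given $\tau=t$, the two walks $V(t)-V(t\pm m)$, $m\ge0$, are independent and conditioned to stay positive. The event in (10) requires that each of them, after adding its own independent copy of $aB$, stay at or above $-a\sqrt h$. On the right, Lemma A.2 bounds this probability by $e^{-\nu}$.

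On the left, the first $t$ steps have mean $-\mu$, so the law of $S$ is reweighted by $e^{-2\mu S_t}$. For $N\ge t$, the density of $(S_1,\dots,S_N)$ restricted to the positive orthant is log-supermodular. Under such a density, an increasing and a decreasing function are nonpositively correlated (Karlin & Rinott 1980). Given $B$, our requirement is increasing in $S$, while the weight is decreasing. The reweighting can thus only lower its probability. Letting $N\to\infty$ proves (10).

**Step 2: the exponent.** With $\phi$ the standard normal density, the $m$th probability in $\nu$ equals

$$\mathbb E\int_0^{a(Z-\sqrt{h/m})_+}\phi(x-\mu\sqrt m)\,dx\ \ge\ \frac a{2\pi}\big(1-C\mu\sqrt m-C\sqrt{h/m}-Ca\big).$$

Here we used $\phi(v)\ge(1-|v|)/\sqrt{2\pi}$ and $\mathbb EZ_+=1/\sqrt{2\pi}$. Summing over $h<m\le\mu^{-2}$ yields

$$2\nu\ge\frac a\pi\{(1-Ca)\ell-C\}.\tag{11}$$

By passing to subsequences, we may assume that $\ell$ is bounded or tends to infinity. If $\ell$ is bounded, then eventually $h=0$, and $\tau=\tau'$ means $D=0$. The term $m=1$ gives $\nu\ge ca$. Together with (11), this gives $2\nu\ge ca\ell$ with $c$ depending only on $C_\kappa$, and (10) finishes this case.

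**Step 3: from gain to distance.** Let $\ell\to\infty$ and fix $K$. Suppose that $D>a\sqrt h$ but $|\tau-\tau'|\le h$. Choose a power of two $M\le h$ with $M\le|\tau-\tau'|<2M$, and put

$$\omega_M=\max_{|i|\le2M}|H(\tau+i)-H(\tau)|.$$

Then $\omega_M>\sqrt h$ and $V(\tau)-V(\tau')\le a\omega_M$. For each fixed $M$, the variable $\omega_M$ is independent of $V$ and satisfies $\mathbb E\omega_M^2\le CM$. By Lemma A.1, the probability that this situation occurs with $|\tau|\le K/\mu^2$ is at most

$$\sum_MC_Ka\,\frac{\mathbb E\omega_M^2}{\sqrt{Mh}}\le C_Ka,$$

the sum being empty if $h=0$. With (6) and (10), we obtain

$$\mathbb P(|\tau-\tau'|>h)\ge(1-2e^{-K/32})(1-e^{-2\nu})-C_Ka.$$

Now apply (11), use $a=o(\alpha\ell)$ and $\alpha\ell=O(1)$, and finally let $K\to\infty$. ∎

In the remaining proofs, window walks are continued to $\mathbb Z$ with fresh independent steps. We will always have $\kappa^2w\gg\log(2k)$. By (6), with probability tending to one this changes none of the $O(k)$ maximizers under consideration.

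## B Proof of Theorem 1

Fix $\iota\in(0,1)$ and a positive sequence $a$ with

$$a^2\le(1-\iota)\frac{s-1}s(\alpha_n^\star)^2,\qquad kaL_n=O(1).\tag{12}$$

In particular $a\to0$. We choose $a$ in Steps 4 and 5.

**Step 1: the prior.** Let $t_j^*=j\Delta$ for $j\in[k]$. From coordinates $2,\dots,p$, form $2s-2$ disjoint groups of size $d=\lfloor(p-1)/(2s-2)\rfloor$, so that $\log d\sim\log(p/s)$. Odd segments use the first $s-1$ groups and even segments use the others.

Put $b^2=a^2\kappa^2/(2s-2)$ and $\kappa_0^2=(1-a^2)\kappa^2$. Let $\eta_j$ equal $b$ at one uniformly chosen coordinate in each group of segment $j$, and zero elsewhere. All these choices are independent. Set

$$\theta_j^*=j\kappa_0\mathbf e_1+\eta_j.$$

Every jump has size $\kappa$, so the prior is supported on $\mathcal P_n$. Also, $\Delta b^2\le2(1-\iota)\log(p/s)$. Spikes just below the noise maximum are classical in sparse estimation (Donoho & Johnstone 1994). Reale et al. (2027) likewise combine one visible coordinate with $s-1$ hidden ones.

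**Step 2: separating the windows.** Let $w=\lfloor\min(a^{-1/2}\kappa^{-2},\Delta/4)\rfloor$. Since $ka=O(1)$ and $\Upsilon_n\to\infty$, we have $\kappa^2w\gg\log(2k)$.

The vectors $\eta_j$ have equal norms. A step of $Q_j(\cdot;\Theta^*)$ in segment $j'$ therefore has variance $\kappa^2$ and mean

$$\kappa_0^2\big(j+\tfrac12-j'\big)-\langle\eta_{j+1}-\eta_j,\eta_{j'}\rangle.$$

The inner product is at most $a^2\kappa^2/2$ in absolute value. Eventually the mean is at least $\kappa^2/4$ before $t_j^*$ and at most $-\kappa^2/4$ after it. By comparison with (6), with probability tending to one every $Q_j$ has its unrestricted maximizer in its window. These maximizers are then ordered, so they form the oracle.

Let $\mathbb Q$ be the joint law of $(\eta,X)$ obtained by deleting the $\eta$ part from the means of all window observations. Its Kullback–Leibler divergence from the original joint law is $kwa^2\kappa^2/2\le ka^{3/2}\to0$. It thus suffices to bound, under $\mathbb Q$, the probability that an estimator is within $h$ of all window maximizers. Under $\mathbb Q$, the window observations are independent of $\eta$ and of the other data.

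**Step 3: posterior replicas.** The posterior of $\eta$ is a product over segments and groups. Consider a group of a segment $j\le k$. The standardized means $Z_l$ of its observations outside the windows are independent. They are $N(\beta,1)$ at the chosen coordinate and $N(0,1)$ elsewhere, with $0<\beta^2\le\Delta b^2$. The posterior weights are proportional to $e^{\beta Z_l}$.

For each fixed $R$, the $R$th largest null value is $(1+o_p(1))\sqrt{2\log d}$. It therefore exceeds the value at the chosen coordinate with probability tending to one, in which case that coordinate has weight at most $1/R$. Hence two posterior draws in a group coincide with probability $o(1)$, uniformly over groups and $j\le k$.

Fix $q\ge2$. Take $\eta^{(1)}=\eta$ and draw $\eta^{(2)},\dots,\eta^{(q)}$ independently from the posterior. In every group of a segment where the $q$ coordinates are not all distinct, overwrite them all by the first. Do the same in all groups of segment $k+1$. The resulting replicas are exchangeable given $X$ and are independent of the window observations.

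Let $\mathcal T^{(r)}$ be the window maximizers computed with $\eta^{(r)}$. The success probability of an estimator $\widehat{\mathcal T}$ equals $\mathbb EF$, where

$$F=\frac1q\sum_{r=1}^q\mathbb I\big\{\|\widehat{\mathcal T}-\mathcal T^{(r)}\|_\infty\le h\big\}.$$

Condition on the replicas. Let $N_j$ be the number of groups of segments $j$ and $j+1$ that were not overwritten. In these groups different replicas use different coordinates, and elsewhere they agree. By (4), the centered maximizer $\tau_j^{(r)}=t_j^{(r)}-t_j^*$ therefore maximizes

$$V_j+a_jB_j^{(r)},\qquad a_j^2=\frac{N_jb^2}{\kappa^2-N_jb^2}.$$

Here $V_j$ is a tent walk with both slopes equal to $\kappa_0^2/\{2(\kappa^2-N_jb^2)^{1/2}\}\sim\kappa/2$. The $B_j^{(r)}$ are standard Gaussian walks, and all these walks are independent.

The ratio $N_j/(2s-2)$ tends in mean to $1$, uniformly over $j<k$, and to $1/2$ for $j=k$. By Markov's inequality, with probability tending to one:

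- at least $k/2$ indices satisfy $a/2\le a_j\le2a$;
- if $k\to\infty$, there is a set $J$ of $(1-o(1))k$ indices on which $a_j\sim a$ uniformly.

**Step 4: part (i).** Suppose $\Lambda_n\ge\Lambda_0$ along a subsequence, where $\Lambda_0>0$ is fixed. Then $a=\pi\Lambda_0/(2kL_n)$ satisfies (12) with $\iota=1/2$. Two replicas that are both matched lie within $2h$ of each other, so

$$(\mathbb EF)^2\le\mathbb EF^2\le q^{-1}+\mathbb Q\big(\|\mathcal T^{(1)}-\mathcal T^{(2)}\|_\infty\le2h\big).$$

At change $j$ the two normalized walks have equal slopes and angle $\arccos\{1/(1+a_j^2)\}\sim\sqrt2a_j$. By Proposition 2 and independence, the last probability is at most $e^{-ckaL_n}+o(1)$. Letting $q\to\infty$ gives $\limsup\mathfrak p_n(h)\le e^{-c\Lambda_0}$ along the subsequence. Since $\Lambda_0$ and the subsequence are arbitrary, (i) follows.

**Step 5: part (ii).** By (i), we may assume $\Lambda_n\to\Lambda\in(0,\infty)$. Since $s\to\infty$, the choice $a=(1-\iota)\alpha_n^\star$ eventually satisfies (12). Put $x=aL_n/\pi$, so that $x\to0$ and $kx\to(1-\iota)\Lambda$.

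Let $\tau_j$ maximize $V_j$. Since $L_n\to\infty$, Propositions 1 and 2 give, uniformly over $j\in J$,

$$\mathbb Q(|\tau_j^{(r)}-\tau_j|>h)\sim x,\qquad\mathbb Q(|\tau_j^{(r)}-\tau_j|>3h)\sim x.$$

With probability tending to one, therefore, none of these distances lies in $(h,3h]$. On that event, matching replica $r$ forces the equality of the two sets

$$\mathcal D^{(r)}=\{j\in J:|\tau_j^{(r)}-\tau_j|>h\},\qquad\widehat{\mathcal D}=\{j\in J:|\hat t_j-t_j^*-\tau_j|>2h\}.$$

Given all $V_j$, the sets $\mathcal D^{(r)}$ are i.i.d. Each contains $j$ independently, with some probability $p_j=p_j(V_j)$. Their empirical mass function is within $q^{-1/2}$ of the true one in expected Euclidean distance. Since $\widehat{\mathcal D}$ does not depend on $r$, it follows that, given the replicas,

$$\mathbb EF\le\prod_{j\in J}\big\{1-\mathbb E\min(p_j,1-p_j)\big\}+q^{-1/2}+o(1).\tag{13}$$

To bound a factor, let $\tau^\pm$ maximize $V_j\pm a_jB_j^{(1)}$ and put $A^\pm=\{|\tau^\pm-\tau_j|>h\}$. Both events have conditional probability $p_j$, so

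$$\mathbb E\min(p_j,1-p_j)\ge\mathbb Q(A^-\setminus A^+)\ge\mathbb Q(|\tau^+-\tau^-|>2h)-\mathbb Q(A^+).$$

These two walks have angle $2\arctan a_j$. By Proposition 2, the right side is at least $(2-o(1))x-(1+o(1))x$. The product in (13) is thus at most $e^{-(1-\iota)\Lambda}+o(1)$. Let $q\to\infty$ and then $\iota\to0$.

The prior fixes the true change points, so revealing them does not affect either bound. ∎

## C Proofs of Theorems 2 and 3

Let $\mathcal N$ be the event that $\|\varepsilon(I)\|_\infty\le\sqrt{6|I|\log(np)}$ for all intervals $I$. A union bound gives $\mathbb P(\mathcal N)\to1$.

**Lemma C.1.** *For any list $\Theta$, possibly data dependent, put*

$$\mathcal B(\Theta)=\sum_{j=1}^{k+1}\big\{n_j\|\theta_j-\theta_j^*\|^2+(\|\theta_j\|_0+s)\log(np)\big\}.$$

*There is an absolute constant $C$ such that, on $\mathcal N$, if $w\le\Delta/2$ and $\kappa^2w>C\mathcal B(\Theta)$, then every solution of (2) consists of window maximizers.*

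*Proof.* Let $f^*$ be the true $n\times p$ mean matrix, and let $f_{\mathcal T}$ be the matrix that uses $\Theta$ on the segmentation $\mathcal T$. The nonzero entries of $f_{\mathcal T}-f^*$ form at most $2\sum_j(\|\theta_j\|_0+s)$ constant runs within columns. On $\mathcal N$, Cauchy–Schwarz gives

$$|\langle\varepsilon,f_{\mathcal T}-f^*\rangle|\le\sqrt{12\,\mathcal B(\Theta)}\,\|f_{\mathcal T}-f^*\|.$$

Comparing the loss of a minimizer $\mathcal T$ with that of the true segmentation now yields $\|f_{\mathcal T}-f^*\|^2\le C\mathcal B(\Theta)$.

If $\mathcal T$ had no point in the $j$th window, then $f_{\mathcal T}$ would be constant on $(t_j^*-w,t_j^*+w]$. The squared error would then be at least $\kappa^2w/2$, a contradiction. Each of the $k$ disjoint windows thus contains exactly one point of $\mathcal T$. On the product of the windows, the objective separates by (4). ∎

### C.1 Proof of Theorem 2

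We have $\rho\to0$, $g=o(\Delta)$, $kw/g\to0$ and $\kappa^2w\ge ks\log(np)/\rho$. We may assume that $\Lambda_n$ is bounded, since both claims are trivial when it diverges.

**Step 1: independence.** On $\mathcal N$, every flagged point is at distance less than $w$ from a true change. Every true change is flagged, because $\|\delta_j^*\|_\infty\ge\kappa/\sqrt{2s}\gg\sqrt{\log(np)/w}$. The algorithm therefore picks one point in each window.

With probability at least $1-k(2w+1)/g\to1$, the offset places each interval $[t_j^*-w,t_j^*+w]$ inside one cell. Fix such an offset. On $\mathcal N$, the removed cells are then those containing the true changes.

We may thus analyze the fits on these deterministic intervals, without conditioning on $\mathcal N$. Each $I_j$ lies in segment $j$, has $|I_j|\ge n_j-2g$, and contains no window observation.

**Step 2: the fits.** Write $\sqrt{|I_j|}\,(\hat\theta_j-\theta_j^*)=R_j-U_j$ as follows. The entry $U_{jl}$ equals $Z_{jl}$ if $\theta_{jl}^*\ne0$ and the coordinate is discarded, and is zero otherwise. The entry $R_{jl}$ equals $Z_{jl}-\mathbb EZ_{jl}$ if $\theta_{jl}^*\ne0$ or the coordinate is kept, and is zero otherwise.

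Consider a coordinate outside the supports of $\theta_{j-1}^*,\theta_j^*,\theta_{j+1}^*$. By the $\chi_2^2$ tail, it is kept with probability at most $2e^{-z^2/2}$, and $\mathbb ER_{jl}^2\le2(z^2+2)e^{-z^2/2}$. There are at most $3s$ other coordinates, and $pe^{-z^2/2}=s/\log(p/s)$. Hence

$$\mathbb E\|\hat\theta_j\|_0\le Cs,\qquad\mathbb E\|R_j\|^2\le Cs.$$

Next, $|U_{jl}|\le z$ always. If $U_{jl}$ and $U_{j+1,l}$ are both nonzero, their squares sum to at most $z^2$, so $(|U_{jl}|+|U_{j+1,l}|)^2\le2z^2$. The two vectors have at most $2s$ nonzero entries in total, and therefore

$$\sum_l(|U_{jl}|+|U_{j+1,l}|)^2\le2sz^2.$$

Since $z\to\infty$, Minkowski's inequality gives

$$\mathbb E\|\hat\delta_j-\delta_j^*\|^2\le(1+o(1))\frac{2sz^2}{\Delta}=(1+o(1))(\alpha_n^\star\kappa)^2.\tag{14}$$

The same bounds give $\mathbb EE_j^2\le C(\alpha_n^\star\kappa)^2$ and $\mathbb E\mathcal B(\widehat\Theta)\le Cks\log(np)$. With probability tending to one, Lemma C.1 applies to both $\widehat\Theta$ and $\Theta^*$. Also $\sum_jE_j/\kappa=o_p(1)$, because $k\alpha_n^\star\to0$.

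**Step 3: comparison.** Condition on the fits. By (5) and Proposition 1, the discrepancies at the $k$ changes are independent, and the $j$th exceeds $h$ with probability at most

$$x_j=(1+o(1))\frac{L_n\|\hat\delta_j-\delta_j^*\|}{\pi\kappa}+\frac{CE_j}{\kappa}.$$

By (14), $\mathbb E\sum_jx_j\le\Lambda_n+o(1)$, which proves the first claim. If $k\to\infty$, then $\mathbb E\sum_jx_j^2\le C\Lambda_n^2/k\to0$. Hence $\prod_j(1-x_j)_+=\exp(-\sum_jx_j)+o_p(1)$, and Jensen's inequality proves the second claim. ∎

### C.2 Proof of Theorem 3

Note that $\kappa^{-2}\le n$ eventually, so $\ell(\kappa_j/2,0)\le C\log n$.

**Step 1: localization.** Fix a segment $j$ and deterministic endpoints $u,v$ for it that are allowed by $\mathcal E_1$. Let $\theta_j^{u,v}$ be the lasso fit on $(u,v]$, set to zero outside the supports of $\theta_{j-1}^*,\theta_j^*,\theta_{j+1}^*$. On $\mathcal N$ this restriction has no effect, since $C'\ge\sqrt6$. The bias $\beta=\mathbb E\bar X_{(u,v]}-\theta_j^*$ satisfies

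$$\|\beta\|\le\frac{Cs\log(np)}{n_j\kappa}\le\frac{C\kappa}{\Upsilon_n}.$$

On $\mathcal N$ it follows that $n_j\|\theta_j^{u,v}-\theta_j^*\|^2\le Cs\log(np)$. Since $k$ is bounded, on $\mathcal N\cap\mathcal E_1$ Lemma C.1 applies to the lasso fits $\widehat\Theta$ and to $\Theta^*$. We take $w=\lceil C_1\Delta/\Upsilon_n\rceil$ with a sufficiently large constant $C_1\ge C_\epsilon$.

**Step 2: fits that avoid the windows.** Define $\theta_j^\circ$ in the same way on $(t_{j-1}^*+w,t_j^*-w]$. The list $\Theta^\circ$ is independent of the window observations. Its errors satisfy $E_j\le C\kappa/\sqrt{\Upsilon_n}$ with probability tending to one. By (5) and Proposition 1, its window maximizers equal those of $\Theta^*$, except with probability $C\log n/\sqrt{\Upsilon_n}+o(1)\to0$.

**Step 3: the effect of reusing the data.** Let $D=\theta_j^{u,v}-\theta_j^\circ$. The two fitting intervals are nested and differ by at most $4w$ points. Soft thresholding is 1-Lipschitz in its argument and in its level, so

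$$|D_l|\le|\beta_l|+|\zeta_l|+C\sqrt{w\log(np)}/\Delta.$$

Here $\zeta_l$ is the difference of the two noise averages. It is Gaussian with variance at most $Cw/\Delta^2$, and on $\mathcal N$ it is at most $C\sqrt{w\log(np)}/\Delta$ in absolute value. The vector $D$ is supported on a fixed set of at most $3s$ coordinates, and $sw\log(np)/\Delta^2\le C\kappa^2/\Upsilon_n^2$. Writing $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, we obtain

$$\sum_l\|D_l\|_{\psi_2}^2\le C\kappa^2/\Upsilon_n^2,\qquad\|D\|\le C\kappa/\Upsilon_n\ \text{ on }\mathcal N.$$

For an interval $I$, the variables $D_l\,\varepsilon(I)_l$ are independent across $l$. Their sub-exponential norms are at most $C\|D_l\|_{\psi_2}\sqrt{|I|}$. By Gaussian integration by parts, their means are at most $C|I|/\Delta$ in absolute value. Apply Bernstein's inequality with a union bound over the $O(n^4)$ choices of $(j,u,v,I)$, and use $s/\Delta\le\kappa^2/\Upsilon_n$. With probability tending to one, all choices satisfy

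$$|\langle D,\varepsilon(I)\rangle|\le\frac{C\kappa}{\Upsilon_n}\big(\sqrt{|I|}\log n+\kappa|I|\big).$$

In particular, this holds at the random preliminary endpoints. Now use the identity

$$\|X_i-\hat\theta_j\|^2-\|X_i-\theta_j^\circ\|^2=-2\langle D,\varepsilon_i\rangle+\langle D,\hat\theta_j+\theta_j^\circ-2\mathbb EX_i\rangle$$

for segments $j$ and $j+1$. In the $j$th window, the last term is at most $C\kappa\kappa_j/\Upsilon_n$ in absolute value. Over any $m$ consecutive steps of that window, the increments of $Q_j(\cdot;\widehat\Theta)$ and $Q_j(\cdot;\Theta^\circ)$ therefore differ by at most

$$\|\theta_{j+1}^\circ-\theta_j^\circ\|\;x\,\big(\sqrt m+\kappa_jm/2\big),\qquad x=C\log n/\Upsilon_n.$$

Since $x\,\ell(\kappa_j/2,0)\le C\log^2n/\Upsilon_n\to0$, the margin bound (8) applies to the tent walk of $\Theta^\circ$. With probability tending to one, $\widehat\Theta$ and $\Theta^\circ$ thus have the same window maximizers. Steps 1 and 2 complete the proof. ∎

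# References

Azaïs, J.-M. & Wschebor, M. (2009), *Level Sets and Extrema of Random Processes and Fields*, Wiley.

Baxter, G. (1961), 'A combinatorial lemma for complex numbers', *Annals of Mathematical Statistics* **32**, 901–904.

Bhattacharya, P. K. (1987), 'Maximum likelihood estimation of a change-point in the distribution of independent random variables: general multiparameter case', *Journal of Multivariate Analysis* **23**, 183–208.

Cai, T. T. & Silverman, B. W. (2001), 'Incorporating information on neighbouring coefficients into wavelet estimation', *Sankhyā B* **63**, 127–148.

Cator, E. A. (2012), 'Local maxima of two dependent Brownian motions never coincide', arXiv:1207.2653.

Denisov, D. & Wachtel, V. (2015), 'Random walks in cones', *Annals of Probability* **43**, 992–1044.

Donoho, D. L. & Johnstone, I. M. (1994), 'Minimax risk over $\ell_p$-balls for $\ell_q$-error', *Probability Theory and Related Fields* **99**, 277–303.

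Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn, Wiley.

Fotopoulos, S. B., Jandhyala, V. K. & Khapalova, E. (2010), 'Exact asymptotic distribution of change-point MLE for change in the mean of Gaussian sequences', *Annals of Applied Statistics* **4**, 1081–1104.

Hinkley, D. V. (1970), 'Inference about the change-point in a sequence of random variables', *Biometrika* **57**, 1–17.

Karlin, S. & Rinott, Y. (1980), 'Classes of orderings of measures and related correlation inequalities. I', *Journal of Multivariate Analysis* **10**, 467–498.

Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. & Safikhani, A. (2021), 'Inference on the change point under a high dimensional sparse mean shift', *Electronic Journal of Statistics* **15**, 71–134.

Kaul, A. & Michailidis, G. (2025), 'Inference for change points in high dimensional mean shift models', *Statistica Sinica*.

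Pilliat, E., Carpentier, A. & Verzelen, N. (2023), 'Optimal multiple change-point detection for high-dimensional data', *Electronic Journal of Statistics* **17**, 1240–1315.

Reale, M., Price, C. & Robertson, B. (2027), 'Sharp sparsity transitions for dating common mean breaks in panels', arXiv:2612.49789.

Spitzer, F. (1956), 'A combinatorial lemma and its application to probability theory', *Transactions of the American Mathematical Society* **82**, 323–339.

Tanaka, H. (1989), 'Time reversal of random walks in one dimension', *Tokyo Journal of Mathematics* **12**, 159–174.

Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023), 'Optimal change-point detection and localization', *Annals of Statistics* **51**, 1586–1610.

Wang, T. & Samworth, R. J. (2018), 'High dimensional change point estimation via sparse projection', *Journal of the Royal Statistical Society Series B* **80**, 57–83.

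Xu, H., Wang, D., Zhao, Z. & Yu, Y. (2024), 'Change-point inference in high-dimensional regression models under temporal dependence', *Annals of Statistics* **52**, 999–1026.

Yang, Z., Zhang, L., Liu, B. & Liu, Y., 'Fit First and Detect Later: A Unified Decoupled Framework for Change Detection in High Dimensions', manuscript.
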